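\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Colliding Droplets and the Order of the Single Ring Transition\\ in Deep Double Wells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A penalty $g\Tr[\phi,\phi^\dagger]^2$ pushes a non-hermitian random matrix towards normality. Feinberg, Riser, Scalettar and Zee found numerically that it splits the single ring of eigenvalues at a finite $g$, and left the order of this transition open. We study the question for polynomial potentials with two non-degenerate wells of equal depth at radii $R_1<R_2$, for $g$ in a compact range of positive values and for sufficiently deep wells. We prove that the free energy has a third order transition at a coupling $g_c$, and that the eigenvalues form a single ring below $g_c$. What happens to the ring at $g_c$ depends on the radii. If $R_2>3R_1$, and in particular if one well is at the origin, an annulus of finite width empties all at once at $g_c$. The fraction of eigenvalues in it is an order parameter which vanishes as $(g_c-g)^2$. If $R_2<(4/e)R_1$, the ring survives the transition and breaks later, where the free energy is analytic. The proof shows that the complex eigenvalues are controlled by the contact pressure between two droplets of singular values.
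\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\phi$ be a complex $N\times N$ matrix with probability density
\begin{equation}\label{model}
\frac1{\mathcal Z_N(g)}\,e^{-N\Tr V(\phi^\dagger\phi)-Ng\Tr[\phi,\phi^\dagger]^2},
\end{equation}
where $V$ is a real polynomial. At $g=0$ this density is invariant under independent left and right unitary rotations. The Single Ring Theorem then says that the eigenvalues of $\phi$ fill one disk or one annulus at large $N$, however many wells $V$ has. The theorem was found in \cite{FZ}, tested in \cite{FSZ}, and put on a rigorous footing in \cite{HL,GKZ,RV}. A normal matrix obeys no such rule, since the moduli of its eigenvalues are its singular values.

Feinberg, Riser, Scalettar and Zee \cite{FRSZ} introduced \eqref{model} as a flow between these two situations. They simulated it with $V(x)=x(x-4)^2$ and $N\le64$, and saw the disk of eigenvalues split into a disk and a ring at $g=0.055\pm0.005$. They could not identify an order parameter, and left open the order of the transition. It is not even evident that a transition takes place in the thermodynamic sense. The partition function is determined by the singular values, whose density hardly moved in the simulations. The proofs of the Single Ring Theorem do not help, because they rest on the invariance that $g$ destroys. The rigorous work on commutator interactions in \cite{GMS} concerns the limit of infinite coupling and does not treat complex eigenvalues.

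In this paper we determine the order of the transition for deep double wells. We take
\[
V=\beta V_0,
\]
where the polynomial $V_0$ is non-negative on $[0,\infty)$ and vanishes there at exactly two points $R_1^2<R_2^2$, with $R_1\ge0$. We assume $V_0''>0$ at a positive zero, and $V_0'(0)>0$ if $R_1=0$. The depth $\beta$ is large but independent of $N$. Put
\begin{equation}\label{gstar}
d=R_2^2-R_1^2,\qquad
(p_1,p_2)=\begin{cases}(\frac13,\frac23)&R_1=0,\\[2pt](\frac12,\frac12)&R_1>0,\end{cases}
\qquad g_*=\frac{(\sqrt{p_1}+\sqrt{p_2})^2}{2d^2}.
\end{equation}
Before choosing $\beta$ we fix an arbitrary range of couplings $0<g_-<g_*<g_+<\infty$, and we always assume $g\in[g_-,g_+]$. We write $A\asymp B$ when $cB\le A\le CB$ for positive constants $c,C$.

Our first result concerns the free energy $f(g)=-\lim N^{-2}\log[\mathcal Z_N(g)/\mathcal Z_N(0)]$.

\begin{theorem}\label{thm1}
If $\beta$ is large enough, there are a coupling $g_c$ and a real-analytic function $f_0$ on $[g_-,g_+]$ such that
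\[
f(g)=f_0(g)\quad(g\ge g_c),\qquad f(g)-f_0(g)\asymp(g_c-g)^3\quad(g<g_c).
\]
As $\beta\to\infty$ we have $g_c\to g_*$ and $gf_0'(g)\to p_1p_2$.
\end{theorem}

Since $f$ is concave, it follows that its one-sided derivatives are $f_0'(g)+O(|g-g_c|^{3/2})$. Thus $f$ is twice differentiable at $g_c$ but has no third derivative there. This is what we mean by a third order transition.

Our second result concerns the complex eigenvalues. By a \emph{limiting distribution} we mean any limit point $\mu$, as $N\to\infty$, of their mean empirical distribution. It is rotation invariant, and we call it a \emph{single ring} if its support is connected. For $g\ge g_*$ let $m_0(g)$ be the smaller root of $(p_1+m)(p_2+m)=2gd^2m$. It decreases from $\sqrt{p_1p_2}$ at $g_*$ to zero at infinity. Define the interval of radii
\begin{equation}\label{radii}
\cR(g)=\Big\{r\in(R_1,R_2):\ m_0(g)\Big[\frac{R_1^2}{p_1(r^2-R_1^2)}+\frac{r^2}{p_2(R_2^2-r^2)}\Big]<1\Big\}.
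\end{equation}
It is non-empty for all large $g$. It is non-empty at $g_*$ exactly when $R_2>3R_1$.

\begin{theorem}\label{thm2}
Each of the following holds for every limiting distribution $\mu$, once $\beta$ is large enough.

(a) For $g<g_c$, $\mu$ is a single ring.

(b) Suppose $R_2>3R_1$, and fix $[r_1,r_2]\subset\cR(g_*)$ before choosing $\beta$. For $g\ge g_c$, $\mu$ gives no mass to the annulus $r_1\le|z|\le r_2$, and positive mass to each side of it. For $g$ slightly below $g_c$ and $r_1\le r<r'\le r_2$,
\[
c_\beta\,(r'-r)\,(g_c-g)^2\le\mu\{r\le|z|\le r'\}\le C\,(g_c-g)^2,\qquad c_\beta>0.
\]

(c) Suppose $R_2<(4/e)R_1$. There is $\eps>0$, independent of $\beta$, such that $\mu$ is a single ring for all $g\le g_*+\eps$. It is not a single ring at $g=g_+$ if $\cR(g_+)$ is non-empty.
\end{theorem}

In case (b) the ring breaks exactly at the third order transition. The gap does not grow from a circle: the eigenvalues drain out of a whole annulus together, and their fraction in it is an order parameter with exponent $2$. In case (c) the ring breaks with no singularity of the free energy at all.

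The potential simulated in \cite{FRSZ} has $R_1=0$, $R_2=2$ and $\beta=1$. We have not made the threshold on $\beta$ explicit, so the theorems cover its large multiples and not the potential itself. The limiting values are nevertheless close to the simulations. We get $g_*=(3+2\sqrt2)/96\approx0.0607$. The commutator energy $gf'(g)$ levels off at $2/9$, to be compared with the measured $0.22$. The interval $\cR(g_*)$ is approximately $(0,1.53)$, while the middle of the observed gap is near $0.75$.

The mechanism is as follows. The squared singular values form a Fermi gas \cite{FRSZ,MNS}, and their world lines in imaginary time fill two droplets, one for each well. For $g>g_c$ the droplets are apart and do not interact. For $g<g_c$ they press on each other. Third order transitions are familiar in matrix models \cite{GWW,MS}. They have been found when two liquid regions of free fermions merge \cite{PGA}, and the point of contact of two groups of Brownian paths with common end points is analysed in \cite{tacnode}. Our proof of Theorem~\ref{thm1} uses convexity in place of an exact solution. The main new step is the relation between the contact pressure and the complex eigenvalues.

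Section~\ref{sec:gas} proves Theorem~\ref{thm1} and estimates the pressure. Section~\ref{sec:W} collects identities for the singular vectors. Section~\ref{sec:ring} shows that a positive pressure keeps the ring whole. Section~\ref{sec:gap} bounds the number of eigenvalues in the annulus by the pressure and completes the proof of Theorem~\ref{thm2}. Appendix~\ref{AppA} treats an isolated droplet, and Appendix~\ref{AppB} proves two estimates on the regularized resolvent.

\section{The Gas of Singular Values as a Pair of Droplets}\label{sec:gas}

We fix a small $w>0$, put $D_k=\{x\ge0:|x-R_k^2|\le w\}$, and then take $\beta$ large. Constants may depend on $V_0$, on $g_\pm$ and on $r_1,r_2$. They do not depend on $N$, $g$, $w$ or $\beta$ unless a subscript says so.

The matrix $\phi$ is unitarily equivalent to $WX^{1/2}$, where $X={\rm diag}(x_i)$ holds the squared singular values and $W$ is unitary. Put $B=WXW^\dagger$. Given $x$, the density of $W$ with respect to Haar measure is proportional to $e^{2Ng\Tr XB}$. The density of $x$ is proportional to $e^{-N\sum V(x_i)}K(x,x)$ \cite{FRSZ}. Here, for $n$-tuples $x$ and $y$, the Itzykson--Zuber formula \cite{IZ} gives
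\begin{equation}\label{K}
K(x,y)=\det_{ij}e^{-Ng(x_i-y_j)^2}
=\frac{(2Ng)^{n(n-1)/2}}{\prod_{j<n}j!}\,\Delta(x)\Delta(y)\,e^{-Ng(|x|^2+|y|^2)}\int dW\,e^{2Ng\Tr XWYW^\dagger}.
\end{equation}
For ordered tuples, $K(x,y)$ is $e^{-Ng|x-y|^2}$ times the probability that independent Brownian bridges from $x_i$ to $y_i$ do not meet \cite{KM}. By Pr\'ekopa's theorem \cite{Pre} it is therefore log-concave in $(x,y)$.

We first confine the gas to the wells. The integrals $e_n=\frac1{n!}\int K(x,x)e^{-N\sum V(x_i)}d^nx$ are the elementary symmetric functions of the eigenvalues of a positive trace class operator. They are log-concave in $n$, so $e_N/e_{N-1}\ge(e_{2N}/e_N)^{1/N}$. Hadamard's inequality gives $e_N\le1$. Restricting all points to $|x_i-R_2^2|\le\beta^{-1/2}$ in \eqref{K} gives $e_{2N}\ge\beta^{-CN^2}$. By Fischer's inequality the one-point density of the gas is at most
\begin{equation}\label{confine}
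e^{-NV(x)}e_{N-1}/e_N\le e^{-N(\beta V_0(x)-C\log\beta)}.
\end{equation}
Hence all $x_i$ lie in $D_1\cup D_2$ except with exponentially small probability, and all moments of the gas are bounded.

Next we recall the large-$N$ form of \eqref{K}. For positive measures $\nu,\nu'$ of equal mass let
\[
\cA_T(\nu,\nu')=\inf\int_0^T\!dt\int dx\,\Big[g\,\frac{j^2}{\rho}+\frac{\pi^2}{12g}\,\rho^3\Big],
\]
where the infimum is over solutions of $\partial_t\rho+\partial_xj=0$ leading from $\nu$ to $\nu'$. Write $\Sigma(\mu)=\iint\log|x-y|\,d\mu\,d\mu$. We use the following results of Matytsin, Guionnet and Zeitouni \cite{Mat,GZ,Gui}, rescaled to our units.

\begin{enumerate}
\item[(i)] If hermitian $n\times n$ matrices $X,Y$ have bounded norms and limiting spectra $\mu,\mu'$, then $n^{-2}\log\int dW\,e^{n\theta\Tr XWYW^\dagger}$ has a limit $\cI(\theta;\mu,\mu')$, continuous in $\mu$ and $\mu'$.
\item[(ii)] For compactly supported probability measures with finite $\Sigma$, and $\theta=2g/(Tq)$,
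\begin{equation}\label{matytsin}
\frac{\cA_T(q\mu,q\mu')}{q^2}=\frac\theta2\int x^2d(\mu+\mu')-\frac{\Sigma(\mu)+\Sigma(\mu')}2-\cI(\theta;\mu,\mu')-\frac12\log\theta-\frac34 .
\end{equation}
\item[(iii)] The minimizer is unique. For $T=1$, $\rho(t,\cdot)/q$ is the law of $(1-t)\mathsf a+t\mathsf a'+\sqrt{v_t}\,\mathsf s$, with $v_t=t(1-t)q/(2g)$. Here $\mathsf a,\mathsf a'$ are operators with laws $\mu,\mu'$, and $\mathsf s$ is a standard semicircular element free from the pair.
\end{enumerate}

Put $\cA(\nu)=\cA_1(\nu,\nu)$, understood to be $+\infty$ if $\Sigma(\nu)=-\infty$. By \eqref{confine}, (i), (ii) and the large deviation principle for log-gases \cite{AGZ},
\begin{equation}\label{varprin}
f(g)=\tfrac12\log g+\min_\nu\cS(\nu)+{\rm const},\qquad \cS(\nu)=\int V\,d\nu+\cA(\nu),
\end{equation}
where $\nu$ runs over probability measures on $D_1\cup D_2$.

The action is convex in $(\rho,j)$. Suppose a flow $\rho$ minimizes the action, plus a linear functional, over a convex set. Comparing with the midpoint, we see that any competitor $\rho'$ exceeds the minimum by at least
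\begin{equation}\label{convex}
c\iint(\rho+\rho')(\rho-\rho')^2\,dx\,dt .
\end{equation}
In particular $\cS$ has a unique minimizer $\nu^*$, and the empirical measure of the gas converges to it in probability.

\subsection{The Cost of Contact}

Write $\nu=\nu_1+\nu_2$, with $\nu_k$ supported in $D_k$ and of mass $q_k$. Any flow from $\nu$ to itself splits into flows of $\nu_1$ and $\nu_2$. To see this, replace $h=\int_{-\infty}^x\rho$ by $\min(h,q_1)$ and $(h-q_1)_+$. The two densities are never positive at the same point, and their actions add up. Hence $\cA(\nu)\ge\cA(\nu_1)+\cA(\nu_2)$.

Assume now that $q_k\in[\frac14,\frac34]$ and that $\Sigma(\nu)$ is finite. We call the minimizer $\rho_k$ of $\cA(\nu_k)$ the $k$-th \emph{droplet}. By uniqueness it is symmetric under $t\to1-t$. By (iii) there is $t_0\in(0,\frac14)$ such that it stays within $d/4$ of its well when $t\notin[t_0,1-t_0]$.

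For $t\in[t_0,1-t_0]$, move the well to the origin and let $G_t$ be the Cauchy transform of $(1-t)\mathsf a+t\mathsf a'$. By \cite{Biane},
\[
x=\omega+v_tG_t(\omega),\qquad \rho_k=q_k\,{\rm Im}\,\omega/(\pi v_t),
\]
as $\omega$ runs over the points of the upper half plane at which $x$ is real. These points lie within $w$ of the circle $|\omega|=\sqrt{v_t}$. Near that circle $G_t(\omega)=1/\omega+O(w)$, holomorphically in $t$ and $\omega$, so the map is a small perturbation of the Joukowski map. It follows that the droplet is an interval at each such time, that $\rho_k$ is comparable to the square root of the distance to its nearer end, and that
\begin{equation}\label{edges}
\text{its ends are }R_k^2\pm2\sqrt{v_t}+O(w)\text{ in }C^2[t_0,1-t_0].
\end{equation}
Thus each droplet is widest at $t=\frac12$, and its ends have non-zero curvature there. Let $\delta(\nu)$ be the right end of the first droplet minus the left end of the second, at $t=\frac12$. Let $\nu^s$ be $\nu$ with $\nu_2$ translated by $s$.

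\begin{lemma}\label{lem:contact}
For $s\ge-d/4$ we have $\cA(\nu^s)-\cA(\nu_1)-\cA(\nu_2)\asymp(\delta(\nu)-s)_+^3$.
\end{lemma}

\begin{proof}
Translate $\rho_2$ by $s$ and put $\delta=\delta(\nu)-s$. The sum of the two droplets is an admissible flow for $\nu^s$, and $j^2/\rho$ is subadditive. So the left side is at most $C\iint\rho_1\rho_2(\rho_1+\rho_2)$. If $\delta\le0$ this vanishes. If $\delta>0$, the droplets overlap only in a box of width $\delta$ and duration $C\sqrt\delta$, in which $\rho_k\le C\sqrt\delta$. The integral is then at most $C\delta^3$.

Conversely, split the minimizing flow of $\nu^s$ into $\rho_1'$ and $\rho_2'$, and apply \eqref{convex} to each part. At almost every point one of them vanishes. So the left side is at least $c\iint\min(\rho_1,\rho_2)^3$. Both densities exceed $c\sqrt\delta$ on a box of width $c\delta$ and duration $c\sqrt\delta$, which gives $c\delta^3$.
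\end{proof}

\subsection{The Third Order Transition}

Consider the action of two droplets that ignore each other,
\[
\cS_0(\nu)=\int V\,d\nu+\cA(\nu_1)+\cA(\nu_2)\le\cS(\nu).
\]
Let $\nu^0$ be its minimizer, put $\delta_0=\delta(\nu^0)$, and define $f_0$ by \eqref{varprin} with $\cS_0$ in place of $\cS$. Appendix~\ref{AppA} proves the following facts, in which $o(1)$ refers to $\beta\to\infty$.
\begin{itemize}
\item The functions $f_0$ and $\delta_0$ are real analytic in $g$, and $gf_0'=p_1p_2+o(1)$.
\item $\delta_0=(\sqrt{p_1}+\sqrt{p_2})/\sqrt{2g}-d+o(1)$ in $C^1[g_-,g_+]$.
\item Any $\nu$ with $\cS_0(\nu)\le\cS_0(\nu^0)+C$ has masses $q_k=p_k+o(1)$.
\end{itemize}
We define $g_c$ as the unique zero of $\delta_0$. Then $g_c\to g_*$, and $\delta_0/(g_c-g)\asymp1$.

If $g\ge g_c$, Lemma~\ref{lem:contact} gives $\cS(\nu^0)=\cS_0(\nu^0)$. Hence $\nu^*=\nu^0$ and $f=f_0$.

Let $g<g_c$. Using $\nu^0$ as a trial measure, we get
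\begin{equation}\label{chain}
\cS_0(\nu^0)\le\cS_0(\nu^*)\le\cS(\nu^*)\le\cS(\nu^0)\le\cS_0(\nu^0)+C\delta_0^3.
\end{equation}
For large $\beta$ the masses of $\nu^*$ and $\nu^0$ are therefore within $w$ of $p_k$. By \eqref{edges}, corresponding ends of their droplets differ by $O(w)$ in $C^2$. Suppose two such ends differ by $h\le Cw$ at $t=\frac12$. Their difference is even about $\frac12$, so it is at least $h/2$ for $|t-\frac12|\le c\sqrt{h/w}$. Between the two ends one density vanishes and the other grows as a square root. Now \eqref{convex} and \eqref{chain} give $c\,h^{5/2}\sqrt{h/w}\le C\delta_0^3$. Thus
\begin{equation}\label{deltastar}
|\delta(\nu^*)-\delta_0|\le Cw^{1/6}\delta_0\le\tfrac12\delta_0
\end{equation}
for small $w$. Lemma~\ref{lem:contact} then yields $\cS(\nu^*)\ge\cS_0(\nu^*)+c\delta_0^3\ge\cS_0(\nu^0)+c\delta_0^3$. Together with \eqref{chain}, this proves Theorem~\ref{thm1}.

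\subsection{The Pressure between the Droplets}

Let $I_k=\{i:x_i\in D_k\}$ be the $k$-th \emph{band}, and let $P$ be the coordinate projection onto $I_2$. From now on $q_k=|I_k|/N$. Let $x^s$ be $x$ with the second band translated by $s$, and let $\av{\cdot}_x$ denote the average over $W$ at fixed $x$. We define the pressure by $\Pi=N^{-2}\partial_s\log K(x^s,x^s)|_{s=0}$. By \eqref{K},
\begin{equation}\label{Pi}
\Pi=\av{\hat\Pi}_x,\qquad
\hat\Pi=\frac2{N^2}\sum_{i\in I_2,\,j\in I_1}\frac1{x_i-x_j}-\frac{4g}N\Tr P(X-B).
\end{equation}
It is bounded. It is also non-negative, because separating the bands makes it easier for the bridges to avoid each other.

The function $N^{-2}\log[K(x^s,x^s)/K(x,x)]$ is concave in $s$. It converges in probability to $\cA(\nu^*)-\cA((\nu^*)^s)$ by (i) and (ii), since the Vandermonde factors within each band cancel. Its derivative at zero lies between its difference quotients. For $g<g_c$ we take these at $s=\delta(\nu^*)$ and $s=-\min(\delta(\nu^*),d/4)$. For $g\ge g_c$ we take $s$ negative and arbitrarily small. Lemma~\ref{lem:contact} and \eqref{deltastar} give
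\begin{equation}\label{pressure}
c\,(g_c-g)_+^2-o(1)\le\Pi\le C\,(g_c-g)_+^2+o(1).
\end{equation}
From here on $o(1)$ denotes a quantity which tends to zero in mean as $N\to\infty$.

The random pressure $\hat\Pi$ is self-averaging. Indeed, by \eqref{K} the inequality $\partial_s^2\log K(x^s,x)\le0$ reads
\[
(2Ng)^2\,{\rm Var}_x(\Tr PB)\le\sum_{i\in I_2,\,j\in I_1}(x_i-x_j)^{-2}+2Ng|I_2|\le CN^2 .
\]
Hence $\hat\Pi=\Pi+o(1)$.

\section{The Unitary Matrix at Fixed Singular Values}\label{sec:W}

Whenever $x$ is held fixed below, we assume that all $x_i$ lie in $D_1\cup D_2$ and that $|q_k-p_k|\le2w$. This event has probability tending to one. We take $\phi=WX^{1/2}$. Subscripts such as $B_{22}$ or $B_{SS}$ denote blocks.

Let $\partial_{ij}$ be the invariant vector field with $\partial_{ij}W=E_{ij}W$ and $\partial_{ij}W^\dagger=-W^\dagger E_{ij}$, where $E_{ij}$ is a matrix unit. Integration by parts gives
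\begin{equation}\label{ibp}
\av{\partial_{ij}\xi+2Ng(x_i-x_j)B_{ji}\,\xi}_x=0
\end{equation}
for every smooth function $\xi(W)$. We use this identity in two ways.

First let $i$ and $j$ lie in different bands. For a matrix-valued function $\Xi(W)$ put
\[
\cD[\Xi]=\frac1{N^2}\sum_{i,j\text{ in different bands}}\Big(\frac{\partial_{ij}\Xi_{ij}}{x_i-x_j}+2Ng\,B_{ji}\Xi_{ij}\Big).
\]
Its mean is zero. In our applications, $\partial_{ij}\Xi_{ij}$ is a finite sum of products $A_{ii}A'_{jj}$. The matrices $\Xi,A,A'$ are bounded in operator norm and Lipschitz in the Hilbert--Schmidt norm, uniformly in $N$. Then $\cD[\Xi]$ has Lipschitz constant $O(N^{-1/2})$. Applying \eqref{ibp} to $\Xi_{ij}\overline{\cD[\Xi]}$ gives $\av{|\cD[\Xi]|^2}_x=O(N^{-2})$. Thus
\begin{equation}\label{Dsmall}
\cD[\Xi]=o(1).
\end{equation}

Next let $i$ and $j$ lie in the same band. Denote by $\cC$ the coset of $W$ under left multiplication by block unitary matrices $U=U_1\oplus U_2$. Let $\av{\cdot}_\cC$ be the average at fixed $x$ and $\cC$. Then \eqref{ibp} holds for $\av{\cdot}_\cC$ as well. We write $W=UW_0$, where $W_0$ is chosen so that the diagonal blocks $B^0_{kk}$ of $W_0XW_0^\dagger$ are diagonal matrices. The $U_k$ are independent, with densities proportional to
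\begin{equation}\label{blocklaw}
\exp\big(2Ng\Tr(X_{kk}-R_k^2)\,U_kB^0_{kk}U_k^\dagger\big).
\end{equation}
These are invariant under diagonal phases on both sides. The exponent has Hessian $O(wN)$, whereas $SU(n)$ has Ricci curvature $n/2$. For small $w$ and any block size $n\ge N/10$, the Bakry--\'Emery criterion \cite{AGZ} gives the Poincar\'e inequality
\begin{equation}\label{poincare}
{\rm Var}(\xi)\le C\,{\rm Lip}(\xi)^2/N\quad\text{on }SU(n).
\end{equation}
The determinant of $U_k$ is an independent phase, which we may attach to a single row.

\section{A Positive Pressure Keeps the Ring Single}\label{sec:ring}

Let $\tau=N^{-1}\Tr$. For $z$ in a bounded set and $0<\eta\le1$, put $M=\phi-z$ and
\[
a=\eta(MM^\dagger+\eta^2)^{-1},\quad b=\eta(M^\dagger M+\eta^2)^{-1},\quad G=M^\dagger(MM^\dagger+\eta^2)^{-1},
\]
\[
\Gamma=\phi G,\qquad \tilde b=\phi b\phi^\dagger,\qquad \Phi_\eta=\frac1{2N}\log\det(MM^\dagger+\eta^2).
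\]
These satisfy $MG=1-\eta a$, $GM=1-\eta b$, $\tau(a)=\tau(b)$ and
\begin{equation}\label{dG}
dG=-G\,dM\,G+b\,dM^\dagger\,a .
\end{equation}
Consequently
\begin{equation}\label{dGamma}
\partial_{ij}\Gamma_{ij}=(1-\Gamma_{ii})\Gamma_{jj}-\tilde b_{ii}a_{jj}.
\end{equation}

The function $\av{\Phi_\eta}_\cC$ depends on $r=|z|$ only and is convex in $\log r$. Its derivative
\begin{equation}\label{Feta}
F_\eta(r)=r\partial_r\av{\Phi_\eta}_\cC=1-\av{\tau(\Gamma)}_\cC-\eta\av{\tau(a)}_\cC
\end{equation}
is a regularized version of $F_0(r)$, the mean fraction of eigenvalues in $|z|\le r$ at fixed $x$ and $\cC$. By \eqref{dG}, $F_\eta'(r)=2r\av{\tau(ab)}_\cC$. Put $\cO=\av{\tau(a)^2}_\cC$ when $x$ is as in Section~\ref{sec:W}, and $\cO=0$ otherwise. Appendix~\ref{AppB} shows that, after averaging over everything,
\begin{equation}\label{appB}
0\le\av{\Phi_\eta-\Phi_0}\le C_\beta\,\eta^{2/3},\qquad \av{F_\eta'(r)}\ge c_\beta\,r\,\av{\cO}.
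\end{equation}
So we need a lower bound on $\cO$.

We begin with a consequence of phase invariance. Multiply one row of $\phi$, in any orthonormal basis, by $\zeta$. By the Cauchy--Binet formula, $\det(MM^\dagger+\eta^2)$ takes the form $\|v_0+\zeta v_1\|^2$, and the corresponding diagonal element of $\Gamma$ is $\zeta\partial_\zeta$ of its logarithm. The circular mean of this logarithm is convex in $\log|\zeta|^2$, with slope between $0$ and $1$. Hence the average of that element over $|\zeta|=1$ lies in $[0,1]$. In particular
\[
\gamma_i=\av{\Gamma_{ii}}_\cC\in[0,1].
\]
Let $\bar\gamma_k$ be the mean of $\gamma_i$ over $I_k$, and put $\pi_k=\min(\bar\gamma_k,1-\bar\gamma_k)$.

There are more phases at our disposal, namely the Gelfand--Tsetlin torus actions \cite{GS}. Let $S$ be any subset of a band. Conditioning on the coset $U(S)W$ as in \eqref{blocklaw}, we see that the law of $W$ is invariant under phases in the eigenbasis of $B_{SS}$. These phases leave $B_{SS}$ fixed. Since $0\le B\le C$, we obtain
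\begin{equation}\label{torus}
0\le\av{\Tr B_{SS}\Gamma_{SS}}_\cC\le C\sum_{i\in S}\gamma_i,\qquad
0\le\av{\Tr B_{SS}(1-\Gamma_{SS})}_\cC\le C\sum_{i\in S}(1-\gamma_i).
\end{equation}

\begin{lemma}\label{lem:key}
For fixed $\eta$, and uniformly in bounded $z$,
\[
\pi_1+\pi_2\le C\,\cO+o(1),\qquad \Pi\,|\bar\gamma_1-\bar\gamma_2|\le C(\cO+\eta^2)+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $\gamma_i$ is nearly constant in each band.} Let $i\ne j$ lie in $I_k$, and put $J_{ij}=\av{B_{ij}\Gamma_{ji}+B_{ji}\Gamma_{ij}}_\cC$. Apply \eqref{ibp} to $\Gamma_{ij}$, and subtract the same identity with $i$ and $j$ exchanged. The products $\Gamma_{ii}\Gamma_{jj}$ in \eqref{dGamma} cancel, leaving
\begin{equation}\label{antisym}
\gamma_i-\gamma_j=\av{a_{ii}\tilde b_{jj}-a_{jj}\tilde b_{ii}}_\cC+2Ng(x_i-x_j)J_{ij}.
\end{equation}
For disjoint $S,T\subset I_k$, apply \eqref{torus} to $S$, to $T$ and to $S\cup T$. This gives $|\sum_{S\times T}J_{ij}|\le CN\pi_k$. Writing $x_i-x_j=\int_{D_k}(1_{x_i>y}-1_{x_j>y})\,dy$, we deduce $|\sum_{S\times T}(x_i-x_j)J_{ij}|\le CwN\pi_k$.

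Now sum \eqref{antisym} over $S\times T$, with $S=\{i\in I_k:\gamma_i>\bar\gamma_k\}$ and $T=I_k\setminus S$. The left side is $\frac12|I_k|\sum_{I_k}|\gamma_i-\bar\gamma_k|$. Since $a,\tilde b\ge0$ and $\tau(\tilde b)\le C\tau(a)$, we get
\begin{equation}\label{flat}
\frac1{|I_k|}\sum_{i\in I_k}|\gamma_i-\bar\gamma_k|\le C\,\cO+Cw\,\pi_k .
\end{equation}

\emph{Step 2: the constant is close to $0$ or $1$.} Cut $D_k$ into intervals of length at most $\eps$, and $I_k$ into the corresponding cells, of sizes $n_l$. Applying \eqref{ibp} to $B_{ij}$ gives
\[
2Ng(x_i-x_j)\av{|B_{ij}|^2}_\cC=\av{B_{ii}-B_{jj}}_\cC .
\]
So $\av{B_{ii}}_\cC$ increases with $x_i$, and its oscillations $\omega_l$ in the cells satisfy $\sum\omega_l\le C$.

Let a subscript $(l)$ denote the mean of the diagonal elements in cell $l$. Average \eqref{ibp} for $\Gamma_{ij}$ over all $i,j$ in the cell. By the last identity and the Cauchy--Schwarz inequality,
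\[
\big|\av{(1-\Gamma_{(l)})\Gamma_{(l)}-a_{(l)}\tilde b_{(l)}}_\cC\big|\le C_\eta\sqrt{\eps\,\omega_lN/n_l}.
\]
The sum of the right sides with weights $n_l/N$ is at most $C_\eta\sqrt\eps$. Cells with $n_l<\eps^2N$ have total weight $O(\eps)$. In the other cells the averages factorize as $N\to\infty$. This follows from \eqref{poincare}, since the phase of one row changes $\Gamma$, $a$ and $\tilde b$ only by matrices of bounded rank and norm. Taking square roots and summing, we find
\begin{equation}\label{spin}
\sum_l\frac{n_l}N\sqrt{\gamma_{(l)}(1-\gamma_{(l)})}\le C\sqrt{\cO}+C_\eta\eps^{1/4}+o(1).
\end{equation}

For small $w$, either $\pi_k\le C\cO$ or the right side of \eqref{flat} is at most $\pi_k/4$. In the latter case, cells holding at least half of the band have $|\gamma_{(l)}-\bar\gamma_k|\le\pi_k/2$. The left side of \eqref{spin} is then at least $c\sqrt{\pi_k}$. As $\eps$ is arbitrary, the first inequality of the lemma follows.

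\emph{Step 3: the pressure ties the bands together.} Put $h_i=\sum_j(x_i-x_j)^{-1}$, where $j$ runs over the band which does not contain $i$, and
\[
H={\rm diag}(h_i)-2Ng\,(X-B_{11}\oplus B_{22}).
\]
By \eqref{Pi}, $\Tr H_{22}=-\Tr H_{11}=\frac12N^2\hat\Pi$. The products $\Gamma_{ii}\Gamma_{jj}$ cancel in $\cD[\Gamma]$ as well, and
\[
\cD[\Gamma]=-N^{-2}\Tr H\Gamma+2g\,\tau\big((B-X)\Gamma\big)+O\big(\tau(a)^2\big).
\]
Since $B\phi=\phi X$ and $G\phi-\phi G=\eta(a-b)$, the middle term is $O(\eta\tau(a))$.

Now average at fixed $\cC$. By $\gamma_i\in[0,1]$ and \eqref{torus}, we may replace $\Gamma_{kk}$ in the first term by whichever of $0$ and $1$ is closer to $\bar\gamma_k$, at a cost $O(\pi_k)$. At the same cost we may replace it by $\bar\gamma_k$. With \eqref{Dsmall} and $\hat\Pi=\Pi+o(1)$, this gives
\[
\Pi\,|\bar\gamma_1-\bar\gamma_2|\le C(\pi_1+\pi_2+\cO+\eta^2)+o(1).\qedhere
\]
\end{proof}

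By \eqref{Feta}, $F_\eta(1-F_\eta)\le\pi_1+\pi_2+|\bar\gamma_1-\bar\gamma_2|+\eta\sqrt{\cO}$. Lemma~\ref{lem:key}, \eqref{pressure} and \eqref{appB} therefore give
\[
\av{F_\eta'(r)}\ge c_\beta\,r\,(g_c-g)_+^2\,\av{F_\eta(1-F_\eta)}-C_\beta\eta^2-o(1).
\]

Let $\mu$ be a limiting distribution. Pass to a subsequence along which the random distribution function $F_0$ converges in law to some $F$, so that $\av{F(r)}=\mu\{|z|\le r\}$. Let $\eta=\eta_N$ tend to zero so slowly that all the terms $o(1)$ above still vanish. By the first estimate in \eqref{appB} and convexity in $\log r$, $F_{\eta_N}$ has the same limit $F$. We arrive at
\begin{equation}\label{logistic}
\mu\{r\le|z|\le r'\}\ge c_\beta\,(g_c-g)_+^2\int_r^{r'}\av{F(s)(1-F(s))}\,s\,ds .
\end{equation}

We also need that $\int\log r\,dF(r)$ is not random. At finite $N$ it equals $\frac1{2N}\sum\log x_i$. By Weyl's inequality, the eigenvalues $z_\alpha$ satisfy
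\[
\frac1N\sum_\alpha\log_+\frac\eta{|z_\alpha|}\le\frac1N\sum_i\log_+\frac\eta{\sqrt{x_i}}\le(\Phi_\eta-\Phi_0)\big|_{z=0}.
\]
So \eqref{appB} lets us pass to the limit, which is $\frac12\int\log x\,d\nu^*$.

Suppose now that $\mu$ has a gap, that is, an interval of radii on which $\av{F}$ is constant and lies in $(0,1)$. Then $F$ is almost surely constant on this interval. Its value cannot be $0$ with positive probability and also $1$ with positive probability, because $\int\log r\,dF$ is not random. Hence
\begin{equation}\label{mixed}
\text{in a gap of }\mu,\quad 0<F<1\text{ with positive probability.}
\end{equation}
For $g<g_c$ this contradicts \eqref{logistic}. Theorem~\ref{thm2}(a) is proved.

\section{The Opening of the Gap}\label{sec:gap}

\subsection{The Angles between Left and Right Singular Subspaces}

Let $u_l\in(0,1]$ be the eigenvalues of $W_{22}W_{22}^\dagger$. At most $\min(|I_1|,|I_2|)$ of them differ from $1$. Put
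\[
m(\eps)=\frac1N\sum_l\frac{1-u_l}{u_l+\eps}.
\]
We derive a quadratic equation for $m$. Let $Q=WPW^\dagger$ and $T=(Q_{22}+\eps)^{-1}$. Let $\Xi$ have the single non-zero block $\Xi_{21}=TQ_{21}$. For $i\in I_2$ and $j\in I_1$,
\[
\partial_{ij}\Xi_{ij}=-1+T_{ii}\,(\eps+Q_{11}-Q_{12}TQ_{21})_{jj}.
\]
The two matrices on the right are positive, with traces $N(q_2+m)/(1+\eps)$ and $\eps N(q_1+m)$. Furthermore
\[
\Tr\Xi B=\Tr P(X-B)+\Tr X\big(W^\dagger(\Xi+P)W-P\big).
\]
The last bracket has diagonal blocks $\eps W_{21}^\dagger TW_{21}\ge0$ and $(1+\eps)W_{22}^\dagger TW_{22}-1\le0$. Their traces are $\eps Nm$ and $-\eps Nm$. Hence, with random numbers $d',d''$ within $2w$ of $d$,
\begin{equation}\label{loop}
\cD[\Xi]=-\frac{\hat\Pi}2+\frac{\eps\,(q_1+m)(q_2+m)}{(1+\eps)\,d'}-2g\,d''\eps\,m .
\end{equation}
The mean of \eqref{loop} vanishes exactly, so for all $N$
\begin{equation}\label{mcrude}
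\av{m(\eps)^2}_x\le C/\eps\qquad(0<\eps\le1).
\end{equation}
For each fixed $\eps$, \eqref{Dsmall} gives
\begin{equation}\label{quadratic}
(q_1+m)(q_2+m)=(1+\eps)\Big[2gd'd''m+\frac{d'\,\Pi}{2\eps}\Big]+o(1).
\end{equation}

\begin{lemma}\label{lem:m}
Let $g_0\in[g_*,g_+]$ and $m_1>m_0(g_0)$. There is $\eps_1>0$ such that, for small $w$, large $\beta$ and $g\ge g_0-\eps_1$,
\[
\eps\,m(\eps)\le\int_0^\eps m\le m_1\eps+C\sqrt{\Pi\eps}+o(1)\qquad\text{uniformly in }\eps\le\eps_1 .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $m$ decreases. For the second, by \eqref{mcrude} and dominated convergence, it suffices to prove $m(\eps)\le m_1+C\sqrt{\Pi/\eps}+o(1)$ at fixed $\eps\le\eps_1$.

Suppose first that $g_0=g_*$ and $|g-g_*|\le\eps_1$. Since $2g_*d^2=1+2\sqrt{p_1p_2}$, equation \eqref{quadratic} gives
\[
(m-\sqrt{q_1q_2})^2\le C(\eps_1+w)\,m+C\,\Pi/\eps+o(1).
\]
This implies the claim for small $\eps_1$ and $w$.

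In the remaining cases $g\ge g'$, for a fixed $g'>g_*$ with $m_0(g')<m_1$. Then $\Pi=o(1)$ by \eqref{pressure}. Choose $m_2$ strictly between $m_0(g')$ and $\min(m_1,\sqrt{p_1p_2})$. For small $w$ and $m$ near $m_2$, the left side of \eqref{quadratic} is smaller than the right side by a fixed margin, whatever the value of $\eps$. Now $m(\eps)\le1/\eps$, and $m$ is uniformly Lipschitz away from $\eps=0$. Applying \eqref{quadratic} on a fine finite grid, we see that with probability tending to one $m$ does not cross $m_2$ as its argument decreases from $2/m_2$ to any fixed $\eps$.
\end{proof}

\subsection{The Number of Eigenvalues in the Annulus}

We shall bound the mean logarithm of the spectral determinant by the logarithm of its mean square, the quantity computed for $g=0$ in \cite{FK}. For this we need to know that the minors of $U_k$ are hardly larger than those of a Haar matrix.

\begin{lemma}\label{lem:minor}
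Let $U\in U(n)$, with $n=|I_k|$, have the law \eqref{blocklaw}. For $|S|=|T|=l$,
\[
\av{|\det U_{ST}|^2}\le(1+Cw)^{\min(l,n-l)}\binom nl^{-1}.
\]
\end{lemma}

\begin{proof}
Write $X$ and $B=UB^0U^\dagger$ for the blocks in question. Apply \eqref{ibp} to $U_{i\alpha}\overline{U_{j\alpha}}$ and sum over $j$. This gives
\[
n\av{|U_{i\alpha}|^2}-1=2Ng\,\av{U_{i\alpha}\overline{([X,B]U)_{i\alpha}}}.
\]
Both factors on the right have mean zero, and their Lipschitz constants are $1$ and $Cw$. By \eqref{poincare} the right side is $O(w)$. The covariance matrix of a row is diagonal by phase invariance, so it is at most $(1+Cw)/n$.

Given $l-1$ rows, the remaining ones have a law of the same form and of size $n-l+1$, with $B^0$ replaced by a compression. For $l\le n/2$ the bound just proved applies to them. Expanding $\det U_{ST}$ along its last row, we see that the largest mean square of a minor of order $l$ is at most $(1+Cw)\,l/(n-l+1)$ times that of order $l-1$. This proves the lemma for $l\le n/2$. Complementary minors of a unitary matrix have equal moduli, which covers $l>n/2$.
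\end{proof}

Let $g_0\ge g_*$, and let $r$ lie in a compact subinterval of $\cR(g_0)$. Define
\[
\Psi(r)=q_1\log r+N^{-1}\log|\det\phi_{22}|,
\]
which depends only on $x$ and $\cC$. Apply Jensen's formula to the phase of each row of $\phi$, keeping the highest coefficient for rows in $I_2$ and the lowest for rows in $I_1$. This gives $\av{\Phi_0}_\cC\ge\Psi$. We claim that for $g\ge g_0-\eps_1$,
\begin{equation}\label{upper}
0\le\av{\Phi_0-\Psi}_x\le C\,\Pi+o(1).
\end{equation}

By \eqref{radii}, we can choose $m_1>m_0(g_0)$, positive weights with $\lambda_1+\lambda_2=1$, and numbers $y_1>R_1^2/r^2$ and $y_2>r^2/R_2^2$, such that
\begin{equation}\label{margin}
y_k^{-1}-1>\frac{m_1}{\lambda_kp_k}\qquad(k=1,2).
\end{equation}
Finitely many such choices cover the interval of radii.

Say that a set $S$ has type $(l_1,l_2)$ if $|S\cap I_1|=l_1$ and $|I_2\setminus S|=l_2$. Let $\Omega_{l_1l_2}$ be the sum of $|\det W_{TS}|^2/|\det W_{22}|^2$ over all $S$ and $T$ of this type. The law of $W$ is invariant under diagonal phases on the right. Averaging $|\det(\phi-z)|^2$ over them gives
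\[
\sum_Sr^{2(N-|S|)}\,|\det W_{SS}|^2\prod_{i\in S}x_i .
\]
Next expand $\det(UW_0)_{SS}$ by the Cauchy--Binet formula and average over $U$. The cross terms vanish by phase invariance, and Lemma~\ref{lem:minor} bounds the others. For small $w$, the strict inequalities on $y_k$ absorb the factors $1+Cw$ and the widths of the bands. Jensen's inequality now gives
\begin{equation}\label{annealed}
\av{\Phi_0-\Psi}_x\le\frac1{2N}\Big\langle\log\sum_{l_1,l_2}\Omega_{l_1l_2}\prod_ky_k^{l_k}\binom{|I_k|}{l_k}^{-1}\Big\rangle_x .
\end{equation}

To evaluate the sum, let $Y$ be diagonal, equal to $t_1^{1/2}$ on $I_1$ and to $t_2^{-1/2}$ on $I_2$. Expand $\det(1+YWYW^\dagger)$ in minors of $W$, and keep only the terms whose row and column sets have the same type. The same determinant can be computed from the cosine--sine decomposition, which reduces $W$ to $2\times2$ rotations with squared cosines $u_l$. Comparing the two, we get
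\[
\sum\Omega_{l_1l_2}t_1^{l_1}t_2^{l_2}\le\prod_k(1+t_k)^{|I_k|}\prod_l\Big(1+\frac{(\sqrt{t_1}+\sqrt{t_2})^2}{(1+t_1)(1+t_2)}\,\frac{1-u_l}{u_l}\Big).
\]
With $\sigma_k=t_k/(1+t_k)$, the first fraction is at most $(\sqrt{\sigma_1}+\sqrt{\sigma_2})^2\le\sigma_1/\lambda_1+\sigma_2/\lambda_2$.

Insert $\binom nl^{-1}=(n+1)\int_0^1s^l(1-s)^{n-l}ds$ for each band in \eqref{annealed}, so that $t_k=y_ks_k/(1-s_k)$. Then $(1-s_k)(1+t_k)=[1+\sigma_k(y_k^{-1}-1)]^{-1}$. We obtain
\begin{equation}\label{sup}
2\av{\Phi_0-\Psi}_x\le\sum_k\Big\langle\sup_{0\le\sigma\le1}\Big[\ell_k(\sigma)-q_k\log\big(1+\sigma(y_k^{-1}-1)\big)\Big]\Big\rangle_x+o(1),
\end{equation}
where $\ell_k(\sigma)=\frac1N\sum_l\log\big(1+\frac\sigma{\lambda_k}\frac{1-u_l}{u_l}\big)$.

Put $\eps=\eps_2\sigma$, with a small constant $\eps_2\le\eps_1$, and write $\frac{1-u}u=\frac{1-u}{u+\eps}(1+\frac\eps u)$. Concavity of the logarithm and Lemma~\ref{lem:m} give
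\begin{align*}
\ell_k(\sigma)&\le q_k\log\Big(1+\frac{\sigma\,m(\eps)}{\lambda_kq_k}\Big)+\int_0^\eps(1+m)\\
&\le q_k\log\Big(1+\frac{\sigma m_1}{\lambda_kq_k}\Big)+C\eps_2\sigma+C\sqrt{\Pi\sigma/\eps_2}+o(1).
\end{align*}
By \eqref{margin}, for small $\eps_2$ and $w$ the bracket in \eqref{sup} is at most $-c\sigma+C\sqrt{\Pi\sigma}+o(1)$. Its supremum is at most $C\Pi+o(1)$, which proves \eqref{upper}.

The function $\av{\Phi_0}_\cC-\Psi$ is non-negative and convex in $\log r$, and its slope is $F_0(r)-q_1$. We apply \eqref{upper} on a slightly larger interval and use \eqref{pressure}. In the limit this gives
\begin{equation}\label{count}
\av{|F(r)-\nu^*(D_1)|}\le C\,(g_c-g)_+^2
\end{equation}
on any fixed compact subinterval of $\cR(g_0)$.

Take $g_0=g_*$. Then \eqref{count} gives the statement of Theorem~\ref{thm2}(b) for $g\ge g_c$, and the upper bound for $g<g_c$. It also shows that $\av{F(1-F)}\ge c$ on $[r_1,r_2]$ when $g$ is close to $g_c$. The lower bound then follows from \eqref{logistic}. Taking $g_0=g_+$ instead gives the last assertion of Theorem~\ref{thm2}(c).

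\subsection{Nearby Wells}

It remains to prove the first assertion of Theorem~\ref{thm2}(c). Here $p_1=p_2=\frac12$ and $2g_*d^2=2$. By part (a) we may assume $g\ge g_c$, so that $\Pi=o(1)$.

Suppose that $\mu$ has a gap. By \eqref{appB} there are radii $r=r_N$ in a compact part of it at which $\av{\cO}\to0$, with $\eta=\eta_N$. Then $\pi_1,\pi_2\to0$ by Lemma~\ref{lem:key}. By \eqref{Feta} and \eqref{mixed}, there is an event of probability bounded away from zero on which $(\bar\gamma_1,\bar\gamma_2)$ approaches $(0,1)$ or $(1,0)$.

Consider $(0,1)$. Multiply the rows of $\phi$ in $I_2$ by $e^s$, and those in $I_1$ by $e^{-s}$. The resulting $\av{\Phi_\eta}_\cC$ is subharmonic in $s$ and independent of ${\rm Im}\,s$, so it is convex for real $s$. Its slope at $s=0$ is $q_2\bar\gamma_2-q_1\bar\gamma_1$, which approaches $q_2$. For each fixed $s>0$, its value at $0$ is therefore at most its value at $s$ minus $q_2s$, up to $o(1)$.

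After the rows in $I_2$ are divided by $e^s$, the deformed matrix $M$ is within $Ce^{-s}$ in norm of
\[
\begin{pmatrix}-z&0\\ \phi_{21}&\phi_{22}\end{pmatrix}.
\]
Up to bounded factors with bounded inverses, this is $1\oplus W_{22}$. So its singular values are comparable to $1$ and to $\sqrt{u_l}\ge u_l$. With $\eps'=C(e^{-s}+\eta)$ we find
\[
\av{\Phi_0}_\cC\le\av{\Phi_\eta}_\cC\le\Psi+\eps'+\frac1N\sum_l\log\Big(1+\frac{\eps'}{u_l}\Big)+o(1).
\]
By \eqref{mcrude} the sum has mean at most $C\sqrt{\eps'}$. Letting $s$ grow slowly, we get $\av{\Phi_0}_\cC\le\Psi+o(1)$ on our event.

On the other hand, the circular mean of $\Phi_0$ is $\frac1N\sum\log\max(r,|z_\alpha|)$. This is at least $q_1\log r+q_2N^{-1}\log|\det\phi|$. Comparing the two bounds,
\begin{equation}\label{necessary}
-\frac1N\log|\det W_{22}|\le\frac14\log\frac{R_2}{R_1}+O(w)+o(1).
\end{equation}
In the case $(1,0)$ the same argument applies with the bands exchanged, since $W_{11}$ and $W_{22}$ have the same singular values apart from ones. It gives the stronger inequality with $R_1$ and $R_2$ interchanged.

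The left side of \eqref{necessary} equals $\frac12\int_0^\infty m(\eps)\,d\eps/(1+\eps)$. By \eqref{quadratic}, $m(\eps)$ is at least the smaller root of $(m+\frac12)^2=2(1+\eps)m$, up to an error which vanishes with $w$, $|g-g_*|$ and $1/N$. Taking this root as the variable of integration gives the lower bound
\[
\frac12\int_0^{1/2}\Big(\frac1{m+\frac12}-1\Big)dm=\frac14\log\frac4e ,
\]
up to an error of the same kind. If $R_2<(4/e)R_1$, this contradicts \eqref{necessary} for small $w$ and for $g$ in a fixed neighbourhood of $g_*$. The proof of Theorem~\ref{thm2} is complete.

\section{Conclusion}

In a deep double well, the flow to normality passes through a third order transition at which two droplets of singular values lose contact. The pressure between them vanishes as $(g_c-g)^2$, and the ring cannot break while it is positive. Whether the ring breaks as soon as the pressure vanishes depends on the radii. It does if $R_2>3R_1$, because $m(\eps)$ stays bounded as $\eps\to0$ even at the critical point. For the same reason the gap is born with a finite width. If $R_2<(4/e)R_1$, the ring breaks only later, and the free energy does not register it.

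We have not decided the range $4/e\le R_2/R_1\le3$. We expect that \eqref{radii} gives the exact gap as $\beta\to\infty$, so that $3$ is the true threshold. Shallow wells, including the depth $\beta=1$ simulated in \cite{FRSZ}, also remain to be treated.

\appendix

\section{An Isolated Droplet}\label{AppA}

Move one of the wells to the origin. Let $s(q,g)$ be the minimum of $\int V d\nu+\cA(\nu)$ over measures $\nu=q\mu$ in this well, with $q\in[\frac14,\frac34]$. By time reversal, $\cA(\nu)=2\min_{\nu'}\cA_{1/2}(\nu,\nu')$, and the minimizer $\nu'=q\mu'$ is the droplet at $t=\frac12$. By (iii) it lies well inside a fixed interval $[-L,L]$. With $\theta=4g/q$, formula \eqref{matytsin} gives
\begin{equation}\label{twogas}
\frac{s}{q^2}=\min_{\mu,\mu'}\Big[\int\Big(\frac Vq+\theta x^2\Big)d\mu-\Sigma(\mu)+\int\theta x^2d\mu'-\Sigma(\mu')-2\cI(\theta;\mu,\mu')\Big]-\log\theta-\frac32 .
\end{equation}

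The two gases in \eqref{twogas} are weakly coupled, because $\theta wL$ is small. In this regime $\cI$ is the sum of its Taylor series \cite{CGM}. That series has the form
\[
\cI=\sum_{n\ge1}\theta^n\sum_{\alpha,\alpha'\vdash n}h_{\alpha\alpha'}\,m_\alpha(\mu)\,m_{\alpha'}(\mu'),\qquad\sum_{\alpha,\alpha'\vdash n}|h_{\alpha\alpha'}|\le C^n,
\]
where $m_\alpha$ is the product of the moments of orders $\alpha_1,\alpha_2,\dots$ \cite{GGN}. Each of the two minimizers is the equilibrium measure of its own potential in \eqref{twogas}, corrected by $-2\sum_jx^j\,\partial\cI/\partial m_j$. Here the derivative is taken with respect to the moments of that measure.

We rescale each gas. For $\mu'$ put $x=\xi/\sqrt{2\theta}$. For $\mu$ in a quadratic well put $x=\xi\sqrt{q/(\beta V_0'')}$. For the well at the wall put $x=q\xi^2/(\beta V_0'(0))$, make the measure even in $\xi$, and divide its functional by $2$. In every case the potential becomes $\xi^2/2+\psi(\xi)$, with $\psi$ holomorphic.

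For $\mu$, this potential is convex on the whole allowed interval, and $\psi=O(\beta^{-1/2})$ on $|\xi|\le10$. Hence $\mu$ is supported in $|x|\le C\beta^{-1/2}$. By the series for $\cI$, the same two properties then hold for the potential of $\mu'$.

For such a potential the equilibrium measure is given by the usual one-cut formulas. Put $\xi=\xi_0+\xi_1(\zeta+\zeta^{-1})$, and let $c_n$ be the Laurent coefficients in $\zeta$ of $\xi+d\psi/d\xi$. The ends $\xi_0\pm2\xi_1$ are fixed by $c_0=0$ and $\xi_1c_1=1$, and the Cauchy transform is $\sum_{n\ge1}c_n\zeta^{-n}$. We apply the implicit function theorem at $\psi=0$, $\xi_0=0$, $\xi_1=1$. It shows that the ends, the moments and the equilibrium energy are holomorphic functions of $\psi$, on a fixed small ball of bounded holomorphic functions on $|\xi|<10$. On this ball the $j$-th moment is bounded by $C^j$.

Consider the map which takes the pair of perturbations $\psi$ to the moments of the two gases, and then to the new pair of perturbations. It is holomorphic, jointly with $(q,g)$ in a fixed complex neighbourhood of $[\frac14,\frac34]\times[g_-,g_+]$. It sends the ball into a ball of radius $O(\beta^{-1/2})$. By Cauchy's estimates it is a contraction on the ball of half the radius. Its unique fixed point is holomorphic in $(q,g)$, and for real parameters it describes the minimizer of \eqref{twogas}. Uniformly on the complex neighbourhood, we conclude that the ends of the droplet at $t=\frac12$ are $\pm\sqrt{q/(2g)}+O(\beta^{-1/2})$, and that
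\[
s(q,g)=q^2\big[\kappa\log\beta-\tfrac12\log g\big]+s_0(q)+O(\beta^{-1/2}).
\]
Here $\kappa=\frac12$ for a quadratic well and $\kappa=1$ at the wall. The holomorphic function $s_0$ does not depend on $g$ or $\beta$.

The minimum of $\cS_0$ at fixed $q_1=q$ is the sum of two such functions,
\[
\big[\kappa_1q^2+\tfrac12(1-q)^2\big]\log\beta+O(1).
\]
It is convex on all of $[0,1]$, because $\cS_0$ is convex. The bracket is smallest at $q=p_1$. So the minimizing $q$ is holomorphic in $g$ and equals $p_1+O(1/\log\beta)$. Any $q$ whose cost is within a constant of the minimum equals $p_1+O((\log\beta)^{-1/2})$.

This proves the analyticity of $f_0$ and $\delta_0$. Cauchy's estimates give the $C^1$ asymptotics of $\delta_0$. Finally, $gf_0'=\frac12(1-p_1^2-p_2^2)+o(1)=p_1p_2+o(1)$.

\section{Two Estimates on the Regularized Resolvent}\label{AppB}

We prove \eqref{appB} on the full space of matrices, where the density is proportional to $e^{-\mathcal H}$ and $\mathcal H$ is the exponent in \eqref{model}.

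By \eqref{dG}, $\sum_{ij}\partial(G^\dagger)_{ij}/\partial\phi_{ij}=\Tr a\,\Tr b$. The gradient of $\mathcal H$ is $N$ times a polynomial in $\phi$ and $\phi^\dagger$, whose moments are bounded by \eqref{confine}. Also $\tau(G^\dagger G)\le\tau(a)/\eta$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\av{\tau(a)}^2\le\av{\tau(a)^2}\le C_\beta\,\big(\av{\tau(a)}/\eta\big)^{1/2}.
\]
Thus $\av{\tau(a)}\le C_\beta\eta^{-1/3}$ for all $\eta>0$ and all $z$. Since $\partial_\eta\Phi_\eta=\tau(a)$, the first estimate follows by integration.

For the second estimate, write $M=\sum_ks_k\,u_kv_k^\dagger$ in its singular value decomposition. Then
\[
\Tr ab=\sum_{k,l}\frac\eta{s_k^2+\eta^2}\,\frac\eta{s_l^2+\eta^2}\,|v_l^\dagger u_k|^2 .
\]
Condition on all $s_k$ and all $v_l$, and assume $\max s_k\le C$. This includes the event on which $\cO$ is non-zero. It suffices to show that $t=v_l^\dagger u_k$ satisfies $\av{|t|^2}\ge c_\beta/N$.

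The unitary matrix with columns $u_k$ has density proportional to $e^{-\mathcal H}$, and the Hessian of $\mathcal H$ on $U(N)$ has norm at most $C_\beta N$. The Ricci curvature is at most $N/2$. We have $|\nabla t|^2=1$. The Hessians of the real and imaginary parts of $t$ have norm at most $1$ and rank at most $4N$. With $\mathcal L=\Delta-\nabla\mathcal H\cdot\nabla$, the integrated Bochner formula gives
\[
\av{|\mathcal Lt|^2}=\av{|\nabla^2t|^2+({\rm Ric}+\nabla^2\mathcal H)(\nabla t,\nabla\bar t)}\le C_\beta N .
\]
Therefore $1=\av{|\nabla t|^2}=-\av{\bar t\,\mathcal Lt}\le(C_\beta N\av{|t|^2})^{1/2}$, as required.

\end{document}
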